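# Determining the Logarithmic Factors in $\ell_\infty$ Vector Contraction for Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for predictors with $K$ outputs are commonly obtained by comparing the Rademacher complexity of the loss class with that of the individual outputs. For losses that are Lipschitz in the $\ell_\infty$ norm, Foster and Rakhlin proved that this comparison costs a factor $\sqrt K\log^{3/2+\delta}n$ on $n$ samples. Their result leaves open whether the logarithms are needed. In this study, we determine the optimal factor up to $\log\log K$ for all $n\ge K\log^3(eK)$. For general Lipschitz losses it is $\min\{K,\sqrt{K\log K}\,\log(n/K)\}$, so the exponent $3/2$ cannot be lowered. For maxima of $K$ function classes it is smaller, namely $\min\{K,\sqrt{K\log K\,\log(n/K)}\}$. Both upper bounds improve the known inequality, and both lower bounds come from one random tree of sparse sets. We apply the results to multi-class classification and to the minimax excess risk of proper multi-output learning.

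## 1 Introduction

A basic task of learning theory is to deduce the generalization ability of a model from the complexity of its parts. For a real-valued predictor, the contraction principle does this without loss: a 1-Lipschitz loss never increases Rademacher complexity (Ledoux and Talagrand, 1991).

Many predictors, however, return a vector, such as one score for each label or each cluster. The complexity of each output is often well understood, while the loss couples all outputs. The quality of the resulting bound then depends on the price of this coupling.

### 1.1 Background of Vector Contraction

Let $r$ be the largest worst-case Rademacher complexity of the $K$ output classes. The inequality of Maurer (2016) bounds the complexity of the loss class by $\sqrt2Kr$. The maximum, the multi-class margin and the cross-entropy are all Lipschitz in the $\ell_\infty$ norm. For such losses, Foster and Rakhlin (2019) replaced the factor $K$ by $\sqrt K$ times a logarithm to the power $3/2+\delta$.

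This logarithm enters through an entropy integral and through $\ell_\infty$ covering numbers, and both steps are often wasteful. To our knowledge, the best lower bound on the factor is $\sqrt{K\log K}$, which follows from the VC dimension of $K$-fold unions (Eisenstat and Angluin, 2007). It has no dependence on $n$. The correct factor has thus remained open, even when the loss is simply the maximum of the outputs.

### 1.2 Our Contributions

We answer this question up to a factor $\log\log K$. Table 1 displays the outcome when $K$ is a power of $n$.

(1) For Lipschitz losses, we prove the upper bound $\sqrt{K\log K}\,\log(n/K)\log\log K$ on the contraction factor.

(2) For maxima, we save a further factor $\sqrt{\log(n/K)}$ by chaining the index that attains the maximum.

(3) We construct classes that match both bounds up to $\log\log K$, until the factor reaches $K$. In particular, no bound independent of $n$ can improve on the order $K$.

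(4) We derive sharper bounds for multi-class classification, and show that the lower bounds persist in the excess risk of every proper learner.

**Table 1.** The contraction factor divided by $\sqrt K$, for $K=n^a$ with fixed $0<a<1$.

| Loss | Earlier lower bound | Earlier upper bound | New lower bound | New upper bound |
|---|---|---|---|---|
| $\ell_\infty$-Lipschitz | $\log^{1/2}n$ | $\log^{3/2+\delta}n$ | $\log^{3/2}n$ | $\log^{3/2}n\,\log\log n$ |
| Maximum | $\log^{1/2}n$ | $\log^{3/2+\delta}n$ | $\log n$ | $\log n\,\log\log n$ |

Section 2 formulates the problem and Section 3 states the theorems. Section 4 compares them with earlier work. Sections 5 and 6 give the applications, and Section 7 concludes. The theorems are proved in the appendices.

## 2 Contraction for Vector-Valued Function Classes

We write $[n]=\{1,\dots,n\}$ and $L=\log(eK)$, where $K\ge2$. The letters $c,C$ denote positive absolute constants that may change between lines, and $A\lesssim B$ means $A\le CB$. For $z\in\mathbb R^n$, $\|z\|_2$ is the Euclidean norm and $\|z\|_{L_q}=(\frac1n\sum_i|z_i|^q)^{1/q}$.

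### 2.1 The Contraction Factor

**Complexity measure.** For a class $\mathcal G$ of real functions on $\mathcal X$ and independent uniform signs $\epsilon_i$, the worst-case Rademacher complexity is
$$\mathfrak R_n(\mathcal G)=\sup_{x_1,\dots,x_n\in\mathcal X}\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^n\epsilon_ig(x_i).$$

**Output classes.** For a class $\mathcal F$ of maps $f:\mathcal X\to\mathbb R^K$, let $\mathcal F_k=\{f_k:f\in\mathcal F\}$ and $r=\max_k\mathfrak R_n(\mathcal F_k)$.

**Loss class.** Given points $x_i$ and functions $\phi_i:\mathbb R^K\to\mathbb R$, put
$$\hat{\mathfrak R}(\phi\circ\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\epsilon_i\phi_i(f(x_i)).$$

We denote by $\mathrm{Lip}(K,n)$ the supremum of $\hat{\mathfrak R}(\phi\circ\mathcal F)/r$ over all classes with $0<r<\infty$, all samples, and all $\phi_i$ that are 1-Lipschitz in $\ell_\infty$. We denote by $\mathrm{Max}(K,n)$ the same supremum restricted to $\phi_i(u)=\max_k(u_k+b_{ik})$ with arbitrary offsets $b_{ik}$.

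### 2.2 Limitations of Existing Inequalities

A function that is 1-Lipschitz in $\ell_\infty$ is also 1-Lipschitz in $\ell_2$. For such functions, Maurer (2016) proved
$$\hat{\mathfrak R}(\phi\circ\mathcal F)\le\sqrt2\,\mathbb E\sup_f\sum_{i,k}\epsilon_{ik}f_k(x_i)\le\sqrt2Kr.\tag{1}$$
The following result is stronger for large $K$.

**Theorem 1 (Foster and Rakhlin, 2019).** *Suppose the $\phi_i$ are 1-Lipschitz in $\ell_\infty$, and all outputs and losses are bounded by $\beta$ in absolute value. For every $\delta>0$,*
$$\hat{\mathfrak R}(\phi\circ\mathcal F)\le C_\delta\sqrt K\,r\log^{3/2+\delta}(e\beta n/r).$$

Its proof charges the full complexity $r$ at every scale. For this to be tight, an output class must be rich at many scales, yet no single sample may be able to exploit many of them. Examples built from one VC class have only one scale and cannot test this possibility.

### 2.3 Proposed Method

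For the lower bound, we let each output be a weighted sum of indicators of sparse sets, one for each level of a tree. The location of each set depends on the choices made at earlier levels. A sample can be tailored to a few branches, but a function that fits random signs must leave those branches, and its later sets then miss most of the sample. Thus one output benefits from only a few scales. On a uniform sample, the $K$ outputs rarely overlap, and their gains add over all scales.

For the upper bound on maxima, we order the outputs at random and approximate the earlier ones more accurately. At each sample point we keep a candidate maximizer, and replace it only when another output is certified to be larger. Each new candidate is nearly a record in the random order, so costly replacements are rare.

## 3 Learning Theory

### 3.1 Preliminaries

The upper bounds use two assumptions.

**Assumption 1 (Finite Complexity).** $0<r<\infty$.

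**Assumption 2 (Lipschitz Loss).** $|\phi_i(u)-\phi_i(u')|\le\|u-u'\|_\infty$ for all $i,u,u'$.

We also define
$$\Delta=\max_{i,k}\sup_{f,f'\in\mathcal F}|f_k(x_i)-f'_k(x_i)|,\qquad\Lambda_{\mathcal F}=\log\Big(e+\frac{\Delta n}{r\sqrt K}\Big).$$
Lemma 8 gives $\Delta\le4r/\sqrt n$. Hence $\Lambda_{\mathcal F}\lesssim\log(e+n/K)$, with no boundedness assumption.

### 3.2 Upper Bounds

**Theorem 2.** *If Assumptions 1 and 2 hold, then*
$$\hat{\mathfrak R}(\phi\circ\mathcal F)\lesssim r\sqrt{KL}\,\log(eL)\,\Lambda_{\mathcal F}.$$

This implies Theorem 1. If $\beta n/r\le\sqrt K$, the trivial bound $\beta n$ suffices. Otherwise, both $L$ and $\Lambda_{\mathcal F}$ are at most $C\log(e\beta n/r)$.

For maxima, the number of scales appears under a square root.

**Theorem 3.** *If Assumption 1 holds and $\phi_i(u)=\max_k(u_k+b_{ik})$, then*
$$\hat{\mathfrak R}(\phi\circ\mathcal F)\lesssim r\sqrt{KL}\,\log(eL)\sqrt{\Lambda_{\mathcal F}}.$$

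### 3.3 Lower Bounds

**Theorem 4.** *Let $n\ge KL^3$ and $\Lambda=\log(n/K)$. Each statement below holds for some product $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_K$ of finite $[0,1]$-valued classes on a finite domain, with $r\ge c$.*

*(a) There is a function $\phi$, 1-Lipschitz in $\ell_\infty$, with $\mathfrak R_n(\phi\circ\mathcal F)\ge c\,r\min\{K,\sqrt{KL}\,\Lambda\}$.*

*(b) For $\phi(u)=\max_ku_k$, we have $\mathfrak R_n(\phi\circ\mathcal F)\ge c\,r\min\{K,\sqrt{KL\Lambda}\}$.*

Combining Theorems 2–4 with Eq. (1) gives our main result.

**Corollary 5.** *For $n\ge KL^3$ and $\Lambda=\log(n/K)$,*
$$\min\{K,\sqrt{KL}\,\Lambda\}\lesssim\mathrm{Lip}(K,n)\lesssim\min\{K,\sqrt{KL}\,\Lambda\log(eL)\},$$
$$\min\{K,\sqrt{KL\Lambda}\}\lesssim\mathrm{Max}(K,n)\lesssim\min\{K,\sqrt{KL\Lambda}\,\log(eL)\}.$$

The three main factors have separate origins. The factor $\sqrt K$ reflects the number of outputs, $\sqrt L$ reflects the freedom in locating a set of density about $1/K$, and $\Lambda$ counts the scales.

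### 3.4 Remarks

**Exact regimes.** The order of $\mathrm{Lip}(K,n)$ is exactly $K$ when $K\lesssim L\Lambda^2$. The same holds for $\mathrm{Max}(K,n)$ when $K\lesssim L\Lambda$. The familiar bound of a maximum by the sum of $K$ complexities is therefore optimal up to a constant for large $n$, even when the summands are worst-case complexities.

**The remaining gap.** The factor $\log(eL)$ comes only from the covering estimate in Lemma 10. We do not know whether it can be removed.

## 4 Related Works

**Vector contraction.** The closest work is Foster and Rakhlin (2019). Theorem 2 follows their route from Rademacher complexity to shattering, covering and chaining, which Srebro et al. (2010) also used. We replace the $\ell_\infty$ covers by $L_q$ covers whose size does not depend on $n$. Lei et al. (2019) obtain weaker dependence on $K$ from constraints that couple the outputs, which is a different hypothesis from ours.

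**Multi-class bounds and maxima.** Guermeur (2017) and Musayeva et al. (2019) use $L_q$ covers for multi-class margins. The choice $q\approx\log K$ comes from that line of work. Attias and Kontorovich (2024) bound the fat-shattering dimension of $K$-fold aggregations. For $k$-means in Hilbert space, Appert and Catoni (2021) obtain a factor $\sqrt{K\log K}\log(n/K)$. Our lower bounds concern arbitrary output classes and do not exclude better bounds for such special classes.

**Entropy and shattering.** Lemma 9 adapts the separating-tree argument of Mendelson and Vershynin (2003), which builds on the counting method of Alon et al. (1997). The trade between the shattering scale and the decay of tails is due to Rudelson and Vershynin (2006). We give a full proof in the form we need.

**Lower bounds.** Eisenstat and Angluin (2007) showed that $K$-fold unions can multiply VC dimension by order $K\log K$. Their use of sparse random sets is the origin of our factor $\sqrt L$. Our contribution is to combine many scales while keeping the complexity bounded on every sample. Lemma 11 is a list-decoding argument for random codes, and the unequal protection of earlier choices resembles priority encoding (Albanese et al., 1996).

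## 5 Application I: Multi-class Classification

### 5.1 Basic Setting

We observe $n$ i.i.d. pairs $(x_i,y_i)\in\mathcal X\times[K]$. The loss is either the cross-entropy $\log\sum_ke^{f_k(x)}-f_y(x)$ or a margin loss $\psi(f_y(x)-\max_{k\ne y}f_k(x))$ with $\psi$ 1-Lipschitz. Let $R(f)$ and $\hat R(f)$ be the expected and empirical risks. We assume the usual measurability and integrability.

### 5.2 Theoretical Analysis

**Proposition 6.** *Under Assumption 1, for either loss,*
$$\mathbb E\sup_{f\in\mathcal F}\big(R(f)-\hat R(f)\big)\lesssim\frac rn\sqrt{KL\log(e+n/K)}\,\log(eL).$$

*Proof.* By symmetrization, it suffices to bound the Rademacher complexity of the losses on a fixed sample. The term $f_{y_i}(x_i)$ contributes at most $2r\sqrt K$ by Lemma 8(c).

For independent centered standard Gumbel variables $b_k$, we have $\log\sum_ke^{u_k}=\mathbb E\max_k(u_k+b_k)$. Moving this expectation outside the supremum and applying Theorem 3 handles the cross-entropy.

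For the margin loss, scalar contraction removes $\psi$. The maximum over $k\ne y_i$ is covered by Theorem 3 with a sufficiently negative offset $b_{iy_i}$. ∎

The underlying Rademacher bound is tight up to $\log(eL)$ when $n\ge KL^3$ and $K\ge L\Lambda$. To see this, add a label with score zero to the class of Theorem 4(b), and give every example this label. The hinge loss then equals $1+\max_kf_k(x)$.

## 6 Application II: Proper Multi-output Learning

### 6.1 Basic Setting

A proper learner receives $n$ examples and returns a possibly random $\hat f\in\mathcal F$. For any loss that is 1-Lipschitz in $\ell_\infty$, symmetrization bounds the expected excess risk of empirical risk minimization by $2\,\mathrm{Lip}(K,n)\,r/n$. We ask whether another proper learner can avoid the logarithms.

### 6.2 Theoretical Analysis

**Proposition 7.** *Take $\mathcal F$ and $\phi$ from Theorem 4(a), labels $y\in\{\pm1\}$, and the loss $-y\phi(f(x))$. For every proper learner there is a distribution such that*
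$$\mathbb ER(\hat f)-\min_{f\in\mathcal F}R(f)\ge c\,\frac rn\min\{K,\sqrt{KL}\,\Lambda\}.$$
*With Theorem 4(b), the same holds with $\min\{K,\sqrt{KL\Lambda}\}$.*

*Proof.* We use the standard random-label argument. Let $A=\mathfrak R_n(\phi\circ\mathcal F)$ and choose a sample attaining it. Make eight copies of each point, give the $8n$ copies independent uniform labels, and take the uniform distribution on them.

A sum of eight signs has expected absolute value at least 2. By Jensen's inequality, as in Lemma 8(a), the optimal risk has expectation at most $-2A/(8n)$.

The learner sees at most $n$ copies, whose indices are independent of the labels. Unseen copies contribute zero to its expected risk, and seen copies contribute at least $-A/(8n)$. The average excess risk is thus at least $A/(8n)$, and some labeling achieves this. ∎

## 7 Conclusion

We have determined the price of $\ell_\infty$ vector contraction up to a factor $\log\log K$. For polynomially many outputs, the optimal power of $\log n$ is $3/2$ for Lipschitz losses and $1$ for maxima. It remains open whether the factor $\log\log K$ is needed, and whether the bound for maxima extends to all convex Lipschitz losses.

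## Appendix A. Theoretical Tools

Throughout Appendices A–C, we write $\rho=r/\sqrt n$ and identify functions with their values on the sample.

### A.1 Standard Facts

We use the following facts (Ledoux and Talagrand, 1991; Boucheron et al., 2013).

- **(F1)** A sum of $t$ independent signs has expected absolute value at least $\sqrt{t/2}$.
- **(F2)** Let $Z=\sup_{z\in V}\sum_i\epsilon_iz_i$, where $\|z\|_2\le\tau$ on $V$. Then $\mathbb P(Z\ge\mathbb EZ+t\tau)\le e^{-t^2/8}$. If $V$ is finite, $\mathbb EZ\le\tau\sqrt{2\log|V|}$.
- **(F3)** $\mathbb P(\mathrm{Bin}(s,\theta)\ge t)\le(es\theta/t)^t$ for $t\ge s\theta$.
- **(F4)** The expected maximum of $M\ge2$ independent sums, each of at least $s\ge\log M$ independent signs, is at least $c\sqrt{s\log M}$.

### A.2 Consequences of Worst-Case Complexity

A set $I$ of indices is *$h$-shattered* by $\mathcal G$ at thresholds $(t_i)_{i\in I}$ if, for every $I'\subset I$, some $g\in\mathcal G$ has $g_i\ge t_i+h$ on $I'$ and $g_i\le t_i$ on $I\setminus I'$.

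**Lemma 8.**

*(a) For every class $\mathcal G$ and $s\le n$, $\mathfrak R_s(\mathcal G)\le2\sqrt{s/n}\,\mathfrak R_n(\mathcal G)$.*

*(b) A subset of $[n]$ that is $h$-shattered by $\mathcal F_k$ has size at most $16\rho^2/h^2$. In particular, $\Delta\le4\rho$.*

*(c) For fixed $A\subset[n]$ and $\kappa:A\to[K]$, $\ \mathbb E\sup_f\sum_{i\in A}\epsilon_if_{\kappa(i)}(x_i)\le2\rho\sqrt{K|A|}$.*

*Proof.* (a) Repeat each of $s$ points $t=\lfloor n/s\rfloor\ge n/(2s)$ times. The total coefficient of each point is distributed as an independent sign times a magnitude of mean at least $\sqrt{t/2}$. Apply Jensen's inequality to the magnitudes. Padding the sample to length $n$ cannot decrease the expectation.

(b) A shattered set of size $s$ gives $hs/2\le\mathfrak R_s(\mathcal F_k)\le2\rho\sqrt s$. Taking $s=1$ bounds $\Delta$.

(c) Group the indices by $\kappa(i)$, and apply (a) and the Cauchy–Schwarz inequality. ∎

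### A.3 A Covering Bound in $L_q$

**Lemma 9.** *Let $0<\eta\le1/2$, $\nu=\lceil\log_2\log_2(32/\eta)\rceil$ and $h=1/(16(2\nu+1))$. Let $\mathcal G\subset[0,1]^n$ be finite, and suppose any two members differ by more than $1/16$ on more than $\eta n$ indices. If every $h$-shattered set has size at most $d$, then $\log|\mathcal G|\lesssim d\log(1/\eta)$.*

*Proof.* Assume $|\mathcal G|\ge2$. Draw $s=\lceil16\log|\mathcal G|/\eta\rceil$ indices with replacement. By the Chernoff bound and a union bound, some draw has every pair differing by more than $1/16$ on at least $\eta s/2$ positions. Restrict to these positions. Two copies of one index cannot be shattered together, so the bound $d$ still holds.

We claim that every $\mathcal G'\subset\mathcal G$ with $|\mathcal G'|\ge2$ has a position $i$ and a threshold $t\in h\mathbb Z$ for which
$$\mathcal G_-=\{g\in\mathcal G':g_i\le t\},\qquad\mathcal G_+=\{g\in\mathcal G':g_i\ge t+h\}$$
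are nonempty and satisfy $|\mathcal G_-|^{1/2}+|\mathcal G_+|^{1/2}\ge|\mathcal G'|^{1/2}$.

Suppose not, and let $g$ be uniform on $\mathcal G'$. Fix $i$, and let $t_0$ be the smallest grid point with $\mathbb P(g_i\le t_0)\ge1/2$. For grid points $t\ge t_0$, the function $\beta(t)=\mathbb P(g_i>t)$ satisfies
$$\sqrt{\beta(t+h)}\le1-\sqrt{1-\beta(t)}\le\beta(t).$$
Hence $\beta(t_0+\nu h)\le2^{-2^\nu}\le\eta/32$. The same argument for $\mathbb P(g_i<t)$, starting at $t_0-h$, gives $\mathbb P(g_i<t_0-(\nu+1)h)\le\eta/32$.

So $g_i$ lies in an interval of length $1/16$ except with probability $\eta/16$. Two independent copies of $g$ then differ by more than $1/16$ at a random position with probability at most $\eta/8$. But they are distinct with probability at least $1/2$, so this probability is at least $\eta/4$. The contradiction proves the claim.

Let $\Phi(\mathcal G')$ count the pairs consisting of a set, possibly empty, and grid thresholds at which $\mathcal G'$ $h$-shatters it. A pair counted by both $\mathcal G_-$ and $\mathcal G_+$ does not involve $i$. Adding $(i,t)$ to it produces a pair counted by $\mathcal G'$ and by neither part. Thus $\Phi(\mathcal G')\ge\Phi(\mathcal G_-)+\Phi(\mathcal G_+)$, and induction gives $\Phi(\mathcal G)\ge|\mathcal G|^{1/2}$.

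If $d\ge s$, the lemma is immediate. Otherwise,
$$|\mathcal G|^{1/2}\le\sum_{j\le d}\binom sjh^{-j}\le\Big(\frac{es}{hd}\Big)^d.$$
For $y=\log|\mathcal G|/d$ this gives $y\le2\log(Cy/(\eta h))$, and hence $y\lesssim\log(1/\eta)$. ∎

**Lemma 10.** *For $q\ge2$ and $\gamma>0$, each $\mathcal F_k$ is covered by at most $\exp(Cq(\log q)^2\rho^2/\gamma^2)$ balls of radius $\gamma$ in $L_q$.*

*Proof.* Let $E(\gamma,q)$ be the logarithm of the covering number, with arbitrary centers. Consider the members $g$ of $\mathcal F_k$ in an $L_{2q}$ ball with center $g_0$ and radius $2\gamma$. Clip $g-g_0$ to $[-2\gamma,2\gamma]$. Since $(|z|-2\gamma)_+\le z^2/(8\gamma)$, clipping changes it by at most $\gamma/2$ in $L_q$.

Shifting and clipping create no new shattered sets. Choose a maximal family of clipped functions that pairwise differ by more than $\gamma/4$ on more than $16^{-q}n$ indices. Rescale by $4\gamma$ and apply Lemmas 8(b) and 9 with $\eta=16^{-q}$. The family has logarithmic size at most $Cq(\log q)^2\rho^2/\gamma^2$. By maximality, it covers the clipped functions at $L_q$ radius $\gamma/4+4\gamma/16=\gamma/2$. Therefore
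$$E(\gamma,q)\le E(2\gamma,2q)+Cq(\log q)^2\rho^2/\gamma^2.$$
Iterate until the radius exceeds $4\rho$, where one ball suffices. The lemma follows from $\sum_{j\ge0}2^{-j}\log^2(2^jq)\lesssim\log^2q$. ∎

## Appendix B. Proof of Theorem 2: Lipschitz Losses

Assume $\Delta>0$, since otherwise the complexity is zero. Here and in Appendix C, set
$$q=4L,\quad H=\sqrt{KL}\log(eL),\quad\gamma_j=2^{-j}\Delta,\quad J=\max\Big\{1,\Big\lceil\log_2\frac{\Delta n}{r\sqrt K}\Big\rceil\Big\}.$$
Then $J\lesssim\Lambda_{\mathcal F}$ and $n\gamma_J\le r\sqrt K$.

Let $f^0$ be a fixed member of $\mathcal F$. For $j\ge1$, approximate each output of $f$ within $\gamma_j$ in $L_q$ by Lemma 10. The approximation $f^j$ takes at most $\exp(CH^2\rho^2/\gamma_j^2)$ values, and
$$\Big(\frac1n\sum_i\|f(x_i)-f^j(x_i)\|_\infty^q\Big)^{1/q}\le K^{1/q}\gamma_j\le2\gamma_j.$$
By Assumption 2, the vector of increments $\phi_i(f^j(x_i))-\phi_i(f^{j-1}(x_i))$ has Euclidean norm at most $6\gamma_j\sqrt n$. By (F2), each of the $J$ increments contributes at most $CH\rho\sqrt n=CHr$. The fixed initial term contributes zero, and the remainder contributes at most $2n\gamma_J\le2r\sqrt K$. ∎

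## Appendix C. Proof of Theorem 3: Maxima

If $J>K$, Eq. (1) suffices, so assume $J\le K$. For $f\in\mathcal F$, write $u_{ik}=f_k(x_i)+b_{ik}$ and $M_i=\max_ku_{ik}$. Steps 1–3 construct a deterministic chain for each $f$.

**Step 1: Ordering the outputs.** Given a ranking of $[K]$, call $k$ a *leader* at $i$ if $u_{ik}>u_{ik'}$ for all $k'$ with $\mathrm{rank}(k')<\mathrm{rank}(k)/81$. Put $w_k=(\mathrm{rank}(k)/K)^{1/4}$.

Under a uniform ranking, the output of rank $t$ is a leader with probability at most $1/\lceil t/81\rceil\le81/t$. At each $i$, the expected number of leaders is at most $81L$, and the expected sum of their $w_k^2$ is at most $162$. By Markov's inequality we can fix a ranking, depending on $f$, with
$$\sum_i\#\{\text{leaders at }i\}\lesssim nL,\qquad\sum_i\sum_{k\text{ leader at }i}w_k^2\lesssim n.\tag{2}$$

For $0\le j\le J$, use Lemma 10 to approximate output $k$ within $\gamma_jw_k/4$ in $L_q$. Let $u^j_{ik}$ be the approximation with the offset added. The *level-$j$ code* of $f$ consists of the ranking and the approximations at levels $0,\dots,j$. Since $\sum_kw_k^{-2}\le2K$, $\log K!\le KL$ and $\gamma_0\le4\rho$, there are at most $\exp(CE_j)$ such codes, where
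$$E_j=H^2\rho^2/\gamma_j^2\ge4^{j-2}H^2.$$

The error $e_j(i)=\max_k|u^j_{ik}-u_{ik}|/(\gamma_jw_k)$ satisfies $\|e_j\|_{L_q}\le K^{1/q}/4\le1/e$. Call $i$ *regular* if $e_j(i)\le1$ for all $j$. The fraction of irregular indices is at most $(J+1)e^{-q}\le K^{-3}$.

**Step 2: Selecting a maximizer.** Fix $i$ and omit it from the notation. At level $j$, let $k^*$ be the first maximizer of $u^j_k-2\gamma_jw_k$. Set $\kappa_0=k^*$. For $j\ge1$, set $\kappa_j=k^*$ if
$$u^j_{k^*}-2\gamma_jw_{k^*}>u^j_{\kappa_{j-1}}+\gamma_jw_{\kappa_{j-1}},$$
and otherwise set $\kappa_j=\kappa_{j-1}$. The level-$j$ code determines $\kappa_0,\dots,\kappa_j$.

In every case, $u^j_k-2\gamma_jw_k\le u^j_{\kappa_j}+\gamma_jw_{\kappa_j}$ for all $k$. Hence
$$u_k-u_{\kappa_j}\le\gamma_j(2+e_j)(w_k+w_{\kappa_j}),\qquad0\le M-u_{\kappa_j}\le2\gamma_j(2+e_j).\tag{3}$$

At a regular index, each switch strictly increases $u_{\kappa_j}$, so no output is revisited. Moreover, $u_{k^*}-\gamma_jw_{k^*}\ge u_k-3\gamma_jw_k$ for all $k$. Thus $u_{k^*}>u_k$ whenever $3w_k<w_{k^*}$, and every selected output is a leader.

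**Step 3: Bounding the increments.** Let $M^0$ be the vector of maxima for a fixed member of $\mathcal F$. Define
$$z_0(i)=u_{i,\kappa_0(i)}-M^0_i,\qquad z_j(i)=u_{i,\kappa_j(i)}-u_{i,\kappa_{j-1}(i)}\quad(j\ge1).$$
Let $A_0=[n]$, and let $A_j$ be the set of indices that switch at level $j$.

At a regular index that switches, Eq. (3) at level $j-1$ gives $0<z_j\le6\gamma_j(w_{\kappa_j}+w_{\kappa_{j-1}})$. Each leader takes part in at most two switches, so Eq. (2) controls these terms.

Eq. (3) also gives $\|z_j/\gamma_j\|_{L_4}\le C$ for all $j\ge0$. By the Cauchy–Schwarz inequality, the irregular indices contribute at most $CnK^{-3/2}$ to each $\|z_j\|_2^2/\gamma_j^2$. Using $J\le K$, we obtain
$$\sum_{j=0}^J|A_j|\lesssim nL,\qquad\sum_{j=0}^J\frac{\|z_j\|_2^2}{\gamma_j^2}\lesssim n.\tag{4}$$

**Step 4: Taking the supremum.** At level $j$, consider the radii $\tau=2^s\gamma_j\sqrt{n/J}$ for $s=0,1,\dots$. By Eq. (4), at most $C\log(eJ)$ of them are needed to cover all values of $\|z_j\|_2$.

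For each level-$j$ code and radius $\tau$, let $Z$ be the supremum of $\sum_i\epsilon_iz_j(i)$ over those $f$ that have this code and satisfy $\|z_j\|_2\le\tau$. We ignore empty families. The code fixes $A_j$ and the selected outputs, and the offsets contribute zero in expectation. Lemma 8(c) therefore gives $\mathbb EZ\le4\rho\sqrt{K|A_j|}$.

Let $Y$ be the maximum of $(Z-\mathbb EZ)_+/(\tau\sqrt{E_j})$ over all levels, codes and radii. By (F2),
$$\mathbb P(Y>t)\le\sum_j\exp(CE_j-t^2E_j/8),$$
so $\mathbb EY\le C$. For each $f$, use the smallest admissible radius at each level. Then Eq. (4) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\sum_{j,i}\epsilon_iz_j(i)&\le4\rho\sum_j\sqrt{K|A_j|}+YH\rho\sum_j\Big(\frac{2\|z_j\|_2}{\gamma_j}+\sqrt{\frac nJ}\Big)\\&\lesssim r\sqrt{KLJ}+YHr\sqrt J.\end{aligned}$$

Finally, $M-M^0=\sum_jz_j+(M-u_{\kappa_J})$. By Eq. (3), the last term contributes at most $Cn\gamma_J\le Cr\sqrt K$. Taking the supremum over $f$ and then the expectation proves the theorem. ∎

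## Appendix D. Proof of Theorem 4: Lower Bounds

### D.1 A Random Tree of Sparse Sets

The notation in this appendix is independent of Appendices B and C. Let $p$ be at most a sufficiently small absolute constant, and put $\lambda=\log(1/p)$. Let $m\ge1$ be an integer with
$$m^2p\lambda\le1.\tag{5}$$
Define
$$D_j=16^j\lambda,\qquad\gamma_j=D_j^{-1/2},\qquad N=\lceil8\lambda D_m/p\rceil.$$
Then $m\le p^{-1/2}$ and $\log N\le4p^{-1/2}$. The domain is $[N]$.

Take a rooted tree of depth $m$ in which each node of depth $j-1$ has $\lceil e^{\lambda D_j}\rceil$ children. There are at most $e^{2\lambda D_j}$ nodes of depth $j$. Write $v_t$ for the ancestor of $v$ at depth $t$, with $v_t$ the root when $t\le0$.

Let $W$ be the power of two in $[\lambda,2\lambda)$. The *lags* are $w\in\{0,1,2,4,\dots,W\}$. Set
$$\lambda_W=\frac{7\lambda}8,\qquad\lambda_w=\frac\lambda{64\sqrt w}\quad(1\le w<W),$$
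and choose $\lambda_0$ so that $\sum_w\lambda_w=\lambda$. Then $\lambda_0\ge\lambda/16$, and all $\lambda_w\ge8$. For lags $1\le w<W$ we have $w<\lambda$, and hence $\lambda_w\ge\sqrt w/64$. Put $\theta_w=e^{-\lambda_w}$, so that $\prod_w\theta_w=p$.

For each $j\in[m]$, lag $w$, and node $u$ of depth $\max\{j-w,0\}$, draw a *filter* $B_{j,w}(u)\subset[N]$. It contains each point with probability $\theta_w$, and all choices are independent. For a node $v$ of depth $j$, let
$$S_v=\bigcap_wB_{j,w}(v_{j-w}).$$
Our random class is
$$\mathcal G=\Big\{g_v=\sum_{j=1}^m\gamma_j\mathbf 1_{S_{v_j}}:\ v\text{ a leaf}\Big\}.$$
Its values lie in $[0,1]$.

### D.2 Few Nodes Have Large Intersections

Fix a nonempty $T\subset[N]$, a level $j$, and a lag $w<j$. Call a node $u$ of depth $j-w$ *bad* for $(T,j,w)$ if
$$|B_{j,w}(u)\cap T|>24\frac\lambda{\lambda_w}D_{j-w}+\theta_w^{3/4}|T|.\tag{6}$$
When $w=W$, also call $u$ bad if it has a descendant $v$ of depth $j$ with
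$$|S_v\cap T|>8(\lambda D_j+p|T|).\tag{7}$$

**Lemma 11.** *With probability at least $1-\exp(-p^{-2}/2)$, every triple $(T,j,w)$ has fewer than $Q=\lceil p^{-3}\rceil$ bad nodes.*

*Proof.* Let $t$ be the right side of Eq. (6). By (F3), that event has probability at most
$$(e\theta_w^{1/4})^t\le e^{-\lambda_wt/8}\le\exp(-3\lambda D_{j-w}-p|T|).$$
By (F3) and a union bound over descendants, the event in Eq. (7) satisfies the same final bound. The expected number of bad nodes is therefore at most $e^{-p|T|}$.

For a fixed triple, different nodes use disjoint collections of filters, so their bad events are independent. The probability of at least $Q$ bad nodes is at most $e^{-Qp|T|}$. There are at most $m^2$ pairs $(j,w)$ and at most $N^s$ sets of size $s$. The total failure probability is at most
$$m^2\sum_{s\ge1}\exp\big(s(\log N-p^{-2})\big)\le\exp(-p^{-2}/2).\qquad∎$$

### D.3 The Class Is Simple on Every Sample

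**Lemma 12.** *On the event of Lemma 11, $\mathfrak R_n(\mathcal G)\le C\sqrt n$ for every $n$.*

*Proof.* Let $\sigma_x$ be independent signs. It suffices to prove
$$\mathbb E_\sigma\sup_v\sum_{x\in[N]}\sigma_xa_xg_v(x)\le C\quad\text{whenever }a\ge0,\ \|a\|_2=1.\tag{8}$$
Indeed, collecting repeated points in any sample gives independent symmetric coefficients whose Euclidean norm has expectation at most $\sqrt n$. We condition on their magnitudes and apply Eq. (8).

Write $Z(S)=\sum_{x\in S}\sigma_xa_x$. Sort the points by decreasing $a_x$, and let $T_s$ be the block with ranks in $[2^s,2^{s+1})$. Put $\alpha_s=2^{s/2}\max_{x\in T_s}a_x$. Then $\sum_s\alpha_s^2\le2$.

**Marked nodes.** Mark every node that is bad for some $(T_s,j,w)$, together with its ancestors. At most $(1+\log_2N)m^3Q\le p^{-6}$ non-root nodes are marked, and the marking does not depend on $\sigma$. By (F2), their total contribution to Eq. (8) is at most
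$$\sum_j\gamma_j\sqrt{2\log(1+p^{-6})}\le C.$$

Fix a leaf $v$ with an unmarked node on its path, and let $d\ge1$ be the first depth of such a node. Every $v_j$ with $j\ge d$ is unmarked. For these $j$, define
$$y=2^s/D_j,\qquad o_{j,s}=|S_{v_j}\cap T_s|/D_j.$$
Clearly $o_{j,s}\le y$. Since unmarked nodes are not bad,
$$o_{j,s}\le24\frac\lambda{\lambda_w}16^{-w}+\theta_w^{3/4}y\quad\text{for every lag }w\le j-d,\tag{9}$$
$$o_{j,s}\le8(\lambda+py)\quad\text{if }j-d\ge W.\tag{10}$$
In particular, lag zero gives $o_{j,s}\le384+p^{3/64}y$.

Call a level $j\ge d$ *near* if $j-d<W$, and *far* otherwise. At a near level, call block $s$ *light* if $y>p^{-3/64}$. At a far level, call it light if $y>\lambda/p$. All other blocks are *heavy*.

**Light blocks.** Let $V_j$ be the part of $S_{v_j}$ in light blocks. At a near level, a light block contains at most $Cp^{3/64}2^s$ points of $S_{v_j}$. At a far level, it contains at most $16p\,2^s$. Hence $\|a\mathbf 1_{V_j}\|_2^2$ is at most $Cp^{3/64}$ and $32p$, respectively.

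Let $Y$ be the maximum of $Z(V)_+/(\sqrt{\lambda D_j}\,\|a\mathbf 1_V\|_2)$ over all $j$ and all sets $V=S_u\cap\bigcup_{s\ge s_0}T_s$ with $u$ of depth $j$, where $0/0=0$. There are at most $e^{3\lambda D_j}$ such sets at level $j$. Hoeffding's inequality and a union bound give $\mathbb EY\le C$. Simultaneously for all leaves, Eq. (5) yields
$$\sum_{j\ge d}\gamma_jZ(V_j)\le Y\sqrt\lambda\,\big(CWp^{3/128}+m\sqrt{32p}\big)\le CY.$$

**Heavy blocks at near levels.** For any signs, block $s$ contributes at most $\alpha_so_{j,s}/\sqrt y$ at level $j$. For a heavy block at a near level, we have
$$o_{j,s}\le C\min\{y,1\},\qquad o_{j,s}\le Ce^{-c\sqrt{j-d}}(1+y).$$
The first bound uses lag zero. The second uses Eq. (9) with the largest lag $w\le j-d$, which satisfies $w\ge(j-d)/2$. Their geometric mean with exponents $3/4$ and $1/4$ gives
$$\frac{o_{j,s}}{\sqrt y}\le Ce^{-c\sqrt{j-d}}\min\{y,1/y\}^{1/4}.$$
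Since $\alpha_s\le\sqrt2$, the sum over $s$ and over near levels is at most $C$.

**Heavy blocks at far levels.** Eq. (9) with $w=W$ gives $o_{j,s}\le Cp+p^{21/32}y$, and Eq. (10) gives $o_{j,s}\le16\lambda$. Together with $o_{j,s}\le y$, these imply
$$\frac{o_{j,s}}{\sqrt y}\le\chi(y):=\min\Big\{\sqrt y,\frac{Cp}{\sqrt y}\Big\}+\min\Big\{p^{21/32}\sqrt y,\frac{16\lambda}{\sqrt y}\Big\}.$$
The sum of $\chi$ over any geometric progression of ratio at least 2 is at most $C\sqrt\lambda\,p^{21/64}$. This bounds both the row sums and the column sums of the array $\chi(2^s/D_j)$. By the Cauchy–Schwarz inequality,
$$\sum_{j,s}\alpha_s\chi(2^s/D_j)\le C\sqrt{m\lambda}\,p^{21/64}\le C\sqrt\lambda\,p^{5/64}\le C.$$

Adding the four contributions proves Eq. (8). ∎

### D.4 The Gain at One Level

Now give the points of $[N]$ independent signs $\sigma_x$, and write $\sigma(S)=\sum_{x\in S}\sigma_x$. Fix a node of depth $j-1$. Let $S^*$ be the set $S_v$ of its first child maximizing $\sigma(S_v)$. Let $\pi^\pm_{j,x}$ be the probability, over the filters, that $x\in S^*$, given the other signs and $\sigma_x=\pm1$. These quantities do not depend on the chosen node.

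**Lemma 13.**

*(a) $\frac12\sum_x\mathbb E(\pi^+_{j,x}-\pi^-_{j,x})=\mathbb E\sigma(S^*)\ge c\sqrt{\lambda D_jpN}$.*

*(b) Always $\pi^+_{j,x}\ge\pi^-_{j,x}$. If at least $N/4$ of the other signs are positive, then $\pi^+_{j,x}\le8p$.*

*Proof.* Let $M$ be the number of children, so that $\lambda D_j\le\log M\le pN/4$.

(a) The equality follows by conditioning on $\sigma_x$. For the inequality, resample the lag-zero filter of each child to obtain sets $S'_v$. By symmetry of the signs,
$$2\,\mathbb E\sigma(S^*)\ge\mathbb E\max_v\big(\sigma(S_v)-\sigma(S'_v)\big).$$
Condition on $\sigma$, the filters of positive lag, and the symmetric differences $S_v\triangle S'_v$. The displayed differences are then independent sums of $|S_v\triangle S'_v|$ independent signs.

Each length is binomial with mean $2p(1-\theta_0)N\ge pN$. By Chebyshev's inequality, it is below $pN/2$ with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the lengths are $pN/2$ or more. On this event we apply (F4). Outside it, the conditional expected maximum is nonnegative.

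(b) Changing $\sigma_x$ from $-1$ to $+1$ raises the scores of all sets containing $x$ equally and leaves the other scores unchanged. A selected set containing $x$ therefore stays selected, which gives the first claim.

Each $|S_v|$ is $\mathrm{Bin}(N,p)$, so
$$\mathbb E\max_v|S_v|\le\log\sum_v\mathbb Ee^{|S_v|}\le\log M+(e-1)pN\le2pN.$$
Given $\sigma$, all positive points are equally likely to belong to $S^*$. The second claim follows. ∎

### D.5 Combining the Outputs

If $\Lambda$ is below an absolute constant, then so is $K$, because $n\ge KL^3$. In that case, let $\mathcal F_1$ contain the constants 0 and 1, let the other classes contain only 0, and take $\phi=\max$. This gives ratio 1 and proves both statements. We now assume that $\Lambda$ is large.

**Parameters.** For a sufficiently small absolute constant $c_1\le1/16$, choose
$$\text{(a)}\quad m=\max\big\{1,\lfloor\min\{\Lambda/12,\sqrt{K/L}\}\rfloor\big\},\qquad p=c_1/K,$$
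$$\text{(b)}\quad m=\max\big\{1,\lfloor\min\{\Lambda/12,K/L\}\rfloor\big\},\qquad p=c_1/(Km).$$
In both cases $L\le\lambda\le2L+\log(1/c_1)$, and Eq. (5) holds. Since $L^2\le e^{2\Lambda/3}$, we also have $N\le CKL^2m16^m\le n$ for large $\Lambda$. Let $\mathcal F_1,\dots,\mathcal F_K$ be independent copies of $\mathcal G$, and let $\mathcal F$ be their product.

**The loss.** Every output vector has a unique expansion $u_k=\sum_j\gamma_j\xi_{jk}$ with bits $\xi_{jk}$. Define
$$\text{(a)}\quad\Psi(\xi)=\sum_j\gamma_j\max_k\xi_{jk},\qquad\text{(b)}\quad\Psi(\xi)=\max_k\sum_j\gamma_j\xi_{jk}.$$
In case (b), $\Psi$ is the maximum of the outputs.

In case (a), suppose two bit arrays first differ at level $j$. Their output vectors are at $\ell_\infty$ distance at least $2\gamma_j/3$, while the values of $\Psi$ differ by at most $4\gamma_j/3$. Thus $\phi=\Psi/2$ is 1-Lipschitz on these vectors. It extends to $\mathbb R^K$ by $\phi(u)=\min_{u'}\{\phi(u')+\|u-u'\|_\infty\}$.

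In both cases, $\Psi$ is monotone in the bits. Turning on $\xi_{jk}$ raises $\Psi$ by $\gamma_j$ whenever all *competing* bits are zero. The competing bits are the other bits of level $j$ in case (a), and all other bits in case (b). In either case there are at most $c_1/p$ of them.

**The gain.** Given $\sigma$, descend each of the $K$ trees by choosing the child specified in Section D.4. The choice at level $j$ examines only filters whose first index is $j$. Given $\sigma$, the $Km$ selected sets are therefore independent, and those at level $j$ have the law of $S^*$.

Fix $x$ and the other signs, and suppose at least $N/4$ of those signs are positive. This fails with probability at most $e^{-cN}$. The bits at $x$ are independent, and changing $\sigma_x$ from $-1$ to $+1$ changes their means from $\pi^-_{j,x}$ to $\pi^+_{j,x}$. Make these changes one at a time. By Lemma 13(b), all competing bits vanish with probability at least $1-8c_1\ge1/2$ at each change. Hence the mean of $\Psi$ increases by at least
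$$\frac K2\sum_j\gamma_j(\pi^+_{j,x}-\pi^-_{j,x}).$$
For the remaining sign patterns, the increase is nonnegative. Summing over $x$ and applying Lemma 13(a), we obtain
$$\mathbb E_{\mathcal F}\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_x\sigma_x\phi(f(x))\ge\frac K4\sum_j\gamma_j\Big(c\sqrt{\lambda D_jpN}-Ne^{-cN}\Big)\ge cKm\sqrt{\lambda pN}.$$

The event of Lemma 11 fails for some output with probability at most $K\exp(-p^{-2}/2)$. The supremum is at most $N$, so this failure accounts for less than half of the last bound when $c_1$ is small. We can therefore fix a realization for which Lemma 12 applies to all $K$ classes and
$$\mathfrak R_N(\phi\circ\mathcal F)\ge cKm\sqrt{\lambda pN}.$$

By Lemmas 8(a) and 12,
$$\mathfrak R_n(\phi\circ\mathcal F)\ge cKm\sqrt{\lambda pn},\qquad r\le C\sqrt n.$$
Eq. (1) and $pn\ge1$ also give $r\ge c$. The ratio $\mathfrak R_n(\phi\circ\mathcal F)/r$ is at least $cm\sqrt{KL}$ in case (a), and at least $c\sqrt{mKL}$ in case (b). Substituting the two choices of $m$ completes the proof. ∎
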